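\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\pf}[1]{\bigskip\noindent\textsc{Proof of #1.}\par\nopagebreak\smallskip}

\begin{document}
\title{Finite-Sample Domination of the Empirical CDF\\ with Flat-Top Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothness assumptions under which infinite-order kernels improve on the empirical distribution function (EDF) asymptotically are examined at a fixed sample size. When the characteristic function is only known to lie below a positive decreasing envelope, however fast it decays, the EDF at a point is shown to be admissible. When the characteristic function vanishes outside a known interval, the EDF at a point is admissible for one observation and inadmissible for four or more. No kernel estimator with a nonrandom bandwidth achieves this improvement, since each is worse than the EDF by an unbounded factor over the class. For six or more observations, an estimator is constructed that is a proper distribution function, is exactly unbiased, and has strictly smaller variance than the EDF at every point and for every density in the class. It also attains the semiparametric information bound, so the deficiency of the EDF is always positive and asymptotically as large as unbiasedness allows.
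\end{abstract}

\section{Introduction}

This paper concerns the estimation of a cumulative distribution function (CDF) from independent and identically distributed (iid) data with a smooth density. Kernel smoothing has long been known to lower the mean squared error (MSE) of the EDF in large samples \cite{falk,reiss}, and the best second-order improvement in the minimax sense was studied by Golubev and Levit \cite{golubev}. Berg and Politis \cite{berg} used the flat-top kernels of \cite{politis} under three assumptions on the characteristic function: polynomial decay, exponential decay, and compact support. The number of observations saved grows with the smoothness, and under the last assumption it is proportional to the sample size.

In those pointwise comparisons the density and the point are fixed first, and the bandwidth must be small enough for that density and that point. We ask whether the improvement can be guaranteed. For a given sample size, is there one estimator that beats the EDF at every point and for every density satisfying the assumption?

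The closest result is that of Chac\'on, Monfort and Tenreiro \cite{chacon}. When the characteristic function vanishes outside a known interval, their exact formula shows that a flat-top estimator beats the EDF at every sample size in MSE \emph{integrated} over the line. Integration lets a gain at one point pay for a loss at another, and the estimator need not be a CDF. Read \cite{read} obtained a pointwise improvement for sample sizes that are large enough given the distribution. The classical admissibility results for the EDF make no use of smoothness and also involve integrated losses. Cohen and Kuo \cite{cohen} proved admissibility over all distributions, while Yu \cite{yu}, extending work of Brown \cite{brown}, proved inadmissibility over continuous distributions under an invariant loss. We know of no earlier result on pointwise admissibility over the classes of \cite{berg}.

The answer separates compact support from every rate of decay. Section \ref{sec:adm} shows that no guaranteed improvement exists under the first two assumptions, even with their constants known. It also shows that ordinary flat-top estimators do not provide one under the third. Section \ref{sec:band} shows that such an improvement nevertheless exists once there are four observations. One observation receives a correction of flat-top type, and three others select its bandwidth.

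Infinite-order kernels have the further drawback of producing estimates that may not be monotone. Section \ref{sec:stand} turns the correction into a transfer of mass between two more observations, which yields a proper CDF. Our main result, Theorem \ref{thm:main} in Section \ref{sec:def}, combines this finite-sample guarantee with full asymptotic efficiency. The last section discusses what remains open, and all proofs are in the appendix.

\section{Admissibility and Flat-Top Kernels}
\label{sec:adm}

Let $X_1,\ldots,X_n$ be iid with density $f$, CDF $F$, and characteristic function $\phi(s)=\int e^{isx}f(x)\,dx$. The EDF is
\[
\hat F(t)=\frac1n\sum_{j=1}^n I(X_j\le t),
\qquad\text{with}\qquad
\MSE\big(\hat F(t)\big)=\frac{F(t)[1-F(t)]}{n}.
\]
An estimator of $F(t)$ is \emph{admissible} over a class of densities if no other estimator has an MSE that is at most as large throughout the class and smaller somewhere in it. We use the assumptions of \cite{berg}, treating their constants as known.

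\begin{description}
\item[Class $\mathcal A(p,M)$:] $\int|s|^p|\phi(s)|\,ds\le M$, where $p,M>0$.
\item[Class $\mathcal B(\Psi)$:] $|\phi(s)|\le\Psi(|s|)$ for all $s$, where $\Psi$ is nonincreasing and such that the class is nonempty. Assumption $B$ of \cite{berg} is the case $\Psi(s)=De^{-ds}$.
\item[Class $\cC(b)$:] $\phi(s)=0$ for $|s|\ge b$, where $b>0$.
\end{description}

By Fourier inversion, every $f\in\cC(b)$ extends to an entire function with
\begin{equation}
\label{eq:growth}
|f(z)|\le \frac b\pi\, e^{b|\operatorname{Im}z|}.
\end{equation}
In particular, $f$ is positive almost everywhere on the real line.

\begin{theorem}
\label{thm:adm}
For every $n\ge1$ and $t\in\R$, the estimator $\hat F(t)$ is admissible over each of the following classes:
\begin{itemize}
\item[(i)] $\mathcal A(p,M)$;
\item[(ii)] $\mathcal B(\Psi)$, when $\Psi$ is everywhere positive;
\item[(iii)] $\bigcup_{b>0}\cC(b)$.
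\end{itemize}
\end{theorem}

The proof sends most of the probability to infinity, in the spirit of Bahadur and Savage \cite{bahadur}, and then treats the sample space in layers, as stepwise Bayes arguments do \cite{meeden}.

This leaves $\cC(b)$ with $b$ known. Let $K$ be a symmetric integrable kernel whose Fourier transform equals one on $[-c,c]$, and let $\bar K(x)=\int_{-\infty}^xK$. The flat-top estimator and the standardized version proposed in \cite{berg} are
\[
\hat F_h(t)=\frac1n\sum_{j=1}^n\bar K\Big(\frac{t-X_j}{h}\Big),
\qquad
\hat F_h^{\,\mathrm{std}}(t)=\min\Big\{1,\ \sup_{s\le t}\hat F_h(s)\Big\}.
\]
For $h\le c/b$ the estimator $\hat F_h$ is unbiased over $\cC(b)$, which makes it the obvious candidate. The next theorem rules it out.

\begin{theorem}
\label{thm:linear}
Fix $n\ge1$, $t\in\R$ and $b>0$. Then
\[
\sup_{f\in\cC(b)}\frac{\MSE(\delta)}{\MSE\big(\hat F(t)\big)}=\infty
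\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\delta=n^{-1}\sum_jH(X_j)$, where $H$ is measurable and is not almost everywhere equal to $I(\cdot\le t)$;
\item[(ii)] $\delta=\hat F_h^{\,\mathrm{std}}(t)$ with a nonrandom $h>0$.
\end{itemize}
In particular, $\hat F(t)$ is admissible over $\cC(b)$ when $n=1$.
\end{theorem}

For $\delta=\hat F_h(t)$ with a fixed $h\le c/b$, the ratio above does not depend on $n$, so the loss persists in large samples. The pointwise deficiency formula of \cite{berg} for compactly supported $\phi$ should therefore be read as an approximation for small $h$.

\section{Bandwidth Selection}
\label{sec:band}

In all constructions we take $b=1$; the general case follows by replacing $X_j$ and $t$ with $bX_j$ and $bt$. Call a bounded function $g$ a \emph{flat-top correction} if $\int gf=0$ for all $f\in\cC(1)$. An example is $\bar K((t-x)/h)-I(x\le t)$ with $h\le c$. Adding $g(X)$ to $I(X\le t)$ preserves the mean and lowers the variance by
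\begin{equation}
\label{eq:gain}
-2\int_{-\infty}^t gf-\int g^2f .
\end{equation}
By Theorem \ref{thm:linear}, no single $g$ makes \eqref{eq:gain} positive for every $f$. We will choose $g$ from other observations so that \eqref{eq:gain} is positive on average.

For $m>0$ put $W_m(x)=6m^{7/10}|x|^{3/10}$. With $\alpha=3\pi/10$, define
\[
k_m(x)=
\begin{cases}
e^{-W_m(x)}\cos\sqrt{x(x+m)}, & x<-m,\\[2pt]
e^{-W_m(x)-\sqrt{|x|(x+m)}}, & -m\le x\le0,\\[2pt]
e^{-W_m(x)\cos\alpha}\cos\big(W_m(x)\sin\alpha+\sqrt{x(x+m)}\big), & x>0.
\end{cases}
\]
This function is a relative of Stieltjes's example of a function with all moments zero \cite{stieltjes}. The square roots remove its low frequencies while leaving it positive on $[-m,0]$. The quantity $m^{-7/3}$ plays the role of a bandwidth.

\begin{lemma}
\label{lem:kernel}
For every $m>0$ the following hold.
\begin{itemize}
\item[(i)] For every real $a$, both $k_m(\cdot-a)$ and $k_m(a-\cdot)$ are flat-top corrections.
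\item[(ii)] $k_m(x)^2\le e^{-7W_m(x)/6}$ for all $x$, and $|k_m(x)|\le e^{-W_m(x)}$ for $x\le0$.
\item[(iii)] $k_m(x)\ge e^{-7W_m(x)/6}$ for $-m\le x\le0$.
\end{itemize}
\end{lemma}

The following rule produces one correction that serves all $t$ in an interval $[u,v]$.

\begin{quote}
\textsc{Bandwidth Selection Rule}\\
Given $u\le v$, let $\sigma(x)=1+(v-u)+|x-u|$ and
\[
m=2^{30}\big[\sigma(X_2)\sigma(X_3)\sigma(X_4)\big]^{1/3}.
\]
The correction attached to $X_1$ is
\[
R_{u,v}=\tfrac14\,e^{-7W_m(v-u)/6}\,\big[k_m(u-X_1)-k_m(X_1-v)\big].
\]
\end{quote}

\begin{lemma}
\label{lem:key}
We have $|R_{u,v}|\le1/2$, and $\E[R_{u,v}\mid X_2,X_3,X_4]=0$ for every $f\in\cC(1)$. For each $L>0$ there is a constant $c_L>0$, depending only on $L$, such that
\[
-\E\big[2R_{u,v}\,I(X_1\le t)+R_{u,v}^2\big]\ \ge\ c_L\,P(|X_1|\le L)^4
\]
whenever $f\in\cC(1)$ and $-L\le u\le t\le v\le L$.
\end{lemma}

The proof writes \eqref{eq:gain} as the integral against $f$ of a function that is negative only when $X_1$ lies much farther out than the nearest of $X_2,X_3,X_4$. The same four values are equally likely to occur with the nearest one in the first position, and the gain from that ordering exceeds the losses from all the others. The exponent $3/10$ is chosen to lie between $1/4$ and $1/3$. The upper limit controls the variance of the correction, and the lower limit makes the comparison of orderings work.

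\begin{theorem}
\label{thm:four}
Let $n\ge4$. For every $f\in\cC(1)$ and $t\in\R$, the estimator $\hat F(t)+R_{t,t}/n$ is unbiased for $F(t)$ and has strictly smaller variance than $\hat F(t)$.
\end{theorem}

If $\Psi(b)=0$, then $\mathcal B(\Psi)\subset\cC(b)$. Theorems \ref{thm:adm} and \ref{thm:four} therefore give an exact criterion.

\begin{corollary}
Let $n\ge4$ and $t\in\R$. Then $\hat F(t)$ is admissible over $\mathcal B(\Psi)$ if and only if $\Psi$ has no zero.
\end{corollary}

\section{Standardization}
\label{sec:stand}

The estimator of Theorem \ref{thm:four} need not be monotone in $t$. The next result shows what form an estimator must take if it is to be both unbiased and a CDF.

\begin{theorem}
\label{thm:support}
Let $\tilde F$ be an estimator that is a CDF for every sample and satisfies $\E\tilde F(t)=F(t)$ for all $t\in\R$ and $f\in\cC(b)$. Then, almost surely, $\tilde F$ puts all its mass on $\{X_1,\ldots,X_n\}$.
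\end{theorem}

Every continuous standardization, including $\hat F_h^{\,\mathrm{std}}$, is thus biased, and we can only reweight the data. For $n\ge6$ define
\begin{equation}
\label{eq:transfer}
R(t)=R_{X_5,X_6}\,I(X_5\le t<X_6),
\end{equation}
with $R\equiv0$ if $X_5\ge X_6$. Adding $R/n$ to the EDF moves the signed mass $R_{X_5,X_6}/n$ from $X_6$ to $X_5$.

\begin{theorem}
\label{thm:six}
Let $n\ge6$. Then $\hat F+R/n$ is a CDF for every sample. For every $f\in\cC(1)$ and $t\in\R$ it is unbiased, and
\[
\var\Big[\hat F(t)+\frac{R(t)}n\Big]=\frac{F(t)[1-F(t)]}{n}-\frac{\Gamma(t)}{n^2},
\]
where $\Gamma(t)>0$ does not depend on $n$. Moreover, for every $L>0$,
\begin{equation}
\label{eq:slack}
\Gamma(t)\ge c_L\,\eta_t^6,\qquad\text{where}\quad
\eta_t=\min\big\{P(-L<X_1\le t),\ P(t<X_1\le L)\big\}.
\end{equation}
\end{theorem}

\section{Deficiency}
\label{sec:def}

We now ask how much can be gained, and whether the finite-sample guarantee has an asymptotic cost. The class $\cC(b)$ is defined by the moment conditions $\E\cos sX_1=\E\sin sX_1=0$ for $s\ge b$. Let $\mathcal H$ be the closed span of these sines and cosines in $L^2(f\,dx)$, let $\Pi$ be the orthogonal projection onto $\mathcal H$, and put
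\[
\Delta(t)=\|\Pi I(\cdot\le t)\|^2,\qquad
\iota_t=I(\cdot\le t)-F(t)-\Pi I(\cdot\le t).
\]
For finitely many moment conditions it is classical that such a projection gives the information bound; see \cite{koshevnik} and \cite[Ch.~25]{vaart} for the general theory. Here there is a continuum of conditions, and one must check that the class contains enough submodels.

\begin{theorem}
\label{thm:bound}
Let $f\in\cC(b)$ and $t\in\R$.
\begin{itemize}
\item[(i)] The efficient influence function for $F(t)$ in the model $\cC(b)$ is $\iota_t$.
\item[(ii)] Every bounded estimator $\delta$ that is unbiased for $F(t)$ over $\cC(b)$ satisfies
\[
\var(\delta)=\frac{F(t)[1-F(t)]-\Delta(t)}{n}
+\E\Big[\delta-F(t)-\frac1n\sum_{j=1}^n\iota_t(X_j)\Big]^2 .
\]
\item[(iii)] If $\psi$ is an outer function of the upper half-plane with $|\psi|^2=f$ on $\R$, then
\[
\Delta(t)=\frac1\pi\int_b^\infty\Big|\int_{-\infty}^t\psi(x)e^{-isx}\,dx\Big|^2ds>0,
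\]
where the inner integral is a Fourier transform in the $L^2$ sense.
\end{itemize}
\end{theorem}

The bound can be reached without giving up any property in Theorem \ref{thm:six}.

\begin{theorem}
\label{thm:main}
For every $b>0$ and $n\ge6$ there are nonnegative weights $w_1,\ldots,w_n$, summing to one and depending only on $b$ and the data, such that
\[
\tilde F_n(t)=\sum_{j=1}^nw_j\,I(X_j\le t)
\]
has the following properties for every $f\in\cC(b)$ and every $t\in\R$.
\begin{itemize}
\item[(i)] $\E\tilde F_n(t)=F(t)$ for all $n\ge6$.
\item[(ii)] $\var\tilde F_n(t)<\var\hat F(t)$ for all $n\ge6$.
\item[(iii)] $n\var\tilde F_n(t)\to F(t)[1-F(t)]-\Delta(t)$, and $\tilde F_n(t)$ is asymptotically linear with the efficient influence function $\iota_t$.
\end{itemize}
\end{theorem}

The construction uses the sines and cosines as control variates. Three of its ingredients are familiar: control variates act as weights \cite{hesterberg}, sample splitting removes their bias \cite{avramidis}, and their number may grow with $n$ \cite{portier}. These do not by themselves give (ii), because the error in the estimated coefficients can outweigh the gain for some $f$ and $t$. We pay for that error with many copies of the transfer \eqref{eq:transfer}, whose gain is bounded below by \eqref{eq:slack}.

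Following Hodges and Lehmann \cite{hodges}, define the deficiency $d_n$ of the EDF as the number of additional observations it needs to match $\tilde F_n(t)$. That is,
\[
\frac{F(t)[1-F(t)]}{n+d_n}=\var\tilde F_n(t).
\]
Theorems \ref{thm:bound} and \ref{thm:main} give the following at once.

\begin{corollary}
For every $f\in\cC(b)$ and $t\in\R$, we have $d_n>0$ for all $n\ge6$, and
\[
\frac{d_n}{n+d_n}\longrightarrow\frac{\Delta(t)}{F(t)[1-F(t)]}>0 .
\]
No bounded unbiased estimator saves a larger fraction than this limit at any sample size. This includes every $\hat F_h(t)$ with $h\le c/b$.
\end{corollary}

\section{Discussion and Conclusions}

The deficiency rates in \cite{berg} change gradually as the characteristic function decays faster, from powers of $n$ through $n/\log n$ to $n$. Admissibility changes abruptly. Under any positive envelope, an estimator that gains on the EDF at one density must lose at another. Under a known bound on the support, one proper CDF gains at every density and every point. Since that comparison is pointwise, it carries over to every weighted integrated squared error loss, including those whose weight depends on $F$, and to the survival function of uncensored data. Averaging over permutations of the sample makes our estimators symmetric and can only reduce their variance.

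Theorems \ref{thm:four}, \ref{thm:six} and \ref{thm:main} are existence results. Their constants were chosen to keep the proofs short, the gains they guarantee in small samples are numerically negligible, and the convergence in Theorem \ref{thm:main}(iii) may be extremely slow. Finding a dominating estimator with a substantial gain at moderate $n$ remains open.

We have also not decided whether $\hat F(t)$ is admissible over $\cC(b)$ for $n=2$ and $n=3$. With $n$ observations the argument of Section \ref{sec:band} needs an exponent strictly between $1/n$ and $1/3$, so it stops at four. Nor do we claim that six is the smallest sample size for which a proper CDF can dominate. The corresponding questions for the Kaplan--Meier estimator are open as well.

\appendix
\section{Technical Proofs}

\pf{Theorem \ref{thm:adm}}

Let $\mathcal F$ be any of the three classes. We first find a density $q$ with the following property. For each $b$ there is an $\eta_0>0$ such that
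\begin{equation}
\label{eq:mix}
f_a=\eta f_0+(1-\eta)\big[\theta q(\cdot+a)+(1-\theta)q(\cdot-a)\big]\in\mathcal F
\end{equation}
for all $f_0\in\cC(b)$, $0<\eta\le\eta_0$, $\theta\in[0,1]$ and $a>0$. The characteristic function of $f_a$ is bounded in modulus by
\begin{equation}
\label{eq:env}
\eta I(|s|\le b)+(1-\eta)|\phi_q(s)|.
\end{equation}
In case (i), any $q\in\mathcal A(p,M/2)$ will do; this class contains $\cC(b')$ for small $b'$. In case (iii), take any $q\in\cC(1)$. In case (ii), take $q=q_0\star q_0$ with $q_0\in\mathcal B(\Psi)$, and let $\eta_0=\min\{1/3,\Psi(b)/2\}$. Write $y=|\phi_{q_0}(s)|\le\Psi(|s|)$. If $y\ge1/2$, then
\[
\eta+(1-\eta)y^2-y=(1-y)[\eta-(1-\eta)y]\le0 .
\]
If $y<1/2$, each term in \eqref{eq:env} is at most $\Psi(|s|)/2$. This proves \eqref{eq:mix}.

Suppose that $\MSE(\delta)\le\MSE(\hat F(t))$ on $\mathcal F$. Truncating $\delta$ to $[0,1]$ and averaging over permutations do not increase its MSE. It therefore suffices to assume that $\delta$ is symmetric with values in $[0,1]$, and to prove that $\delta=\hat F(t)$ almost everywhere.

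Let $\nu$ be Lebesgue measure on $[-\infty,\infty]$ with unit masses added at $\pm\infty$. For $z\in[-\infty,\infty]^n$, let $\delta_a(z)$ be the expected value of $\delta$ when each coordinate equal to $\pm\infty$ is replaced by an independent draw from $q(\cdot\mp a)$. Along some sequence $a\to\infty$, the functions $\delta_a$ converge weak-$*$ in $L^\infty(\nu^n)$ to a symmetric function $\delta_\infty$, which agrees with $\delta$ almost everywhere on $\R^n$. Put
\[
T(z)=\frac1n\sum_jI(z_j\le t),\qquad r=\delta_\infty-T .
\]

Let $P$ have density $\eta f_0$ on $\R$ and masses $(1-\eta)\theta$ and $(1-\eta)(1-\theta)$ at $-\infty$ and $+\infty$. The CDF of $f_a$ satisfies $F_a(t)\to\mu:=P[-\infty,t]$. By Jensen's inequality and \eqref{eq:mix},
\[
\E_P[\delta_a-F_a(t)]^2\le\E_{f_a}[\delta-F_a(t)]^2\le\frac{F_a(t)[1-F_a(t)]}{n}.
\]
The norm of $L^2(P^n)$ is weakly lower semicontinuous, so $\E_P(\delta_\infty-\mu)^2\le\mu(1-\mu)/n=\E_P(T-\mu)^2$. Equivalently,
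\begin{equation}
\label{eq:limit}
\E_P\big[r^2+2r(T-\mu)\big]\le0 .
\end{equation}

Assume that $r$ is not $\nu^n$-null. Let $k$ be the least integer such that $r$ is not null on the set of points with exactly $k$ finite coordinates. Dividing \eqref{eq:limit} by $\binom nk\eta^k$ and letting $\eta\to0$ gives
\begin{equation}
\label{eq:layer}
\E\big[r^2+2r(T-\theta)\big]\le0 .
\end{equation}
Here the coordinates are independent, the first $k$ have density $f_0$, and the others equal $-\infty$ with probability $\theta$ and $+\infty$ otherwise. Convolution with Fej\'er kernels shows that $\bigcup_b\cC(b)$ is $L^1$-dense in the set of all densities. Since $r$ is bounded, \eqref{eq:layer} holds for every density $f_0$.

Take $f_0=\theta f_-+(1-\theta)f_+$, where $f_-$ and $f_+$ are fixed densities that are positive exactly on $(-\infty,t]$ and $(t,\infty)$. In this one-parameter model, $nT$ is sufficient and binomial$(n,\theta)$. By \eqref{eq:layer} and the Rao--Blackwell theorem, the estimator $\E[T+r/2\mid T]$ of $\theta$ has MSE at most
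\[
\frac{\theta(1-\theta)}n-\frac14\E r^2 .
\]
The sample proportion is admissible for $\theta\in[0,1]$ under squared error \cite[Ch.~5]{lehmann}. Hence $\E r^2=0$ at $\theta=1/2$, contrary to the choice of $k$. \qed

\pf{Theorem \ref{thm:linear}}

Take $t=0$. Let $a_j$ be proportional to $j^{-3/2}$ with $\sum_ja_j=b/2$, and put
\begin{equation}
\label{eq:zeta}
\zeta(x)=\prod_{j\ge1}\frac{\sin a_jx}{a_jx}.
\end{equation}
This is a nonzero entire function of exponential type at most $b/2$. Counting the factors with $a_j|x|\ge e$ shows that $|\zeta(x)|\le C_1e^{-C_2|x|^{2/3}}$ on $\R$ for some $C_1,C_2>0$. For $\lambda>0$ the function
\[
f_\lambda(x)=\zeta(x)^2\cosh^2(\lambda\sqrt x)
\]
is therefore entire of type at most $b$, and it is nonnegative, bounded and integrable on $\R$. By the Paley--Wiener theorem, it is a multiple of a density in $\cC(b)$. We have $f_\lambda\le\zeta^2$ on $(-\infty,0]$, whereas $f_\lambda\uparrow\infty$ almost everywhere on $(0,\infty)$ as $\lambda\to\infty$. Under these densities, then,
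\begin{equation}
\label{eq:ratio}
\frac{P(X_1\in A)}{F(0)}\to\infty
\end{equation}
for every $A\subset(0,\infty)$ of positive measure.

(i) Replacing $H(x)$ by $1-H(-x)$ if necessary, we may assume that $|H|$ is bounded away from zero on such a set $A$. The decomposition into variance and squared bias gives $\MSE(\delta)\ge n^{-1}\E[H(X_1)-F(0)]^2$. If the MSE ratio were at most $C$, we would have $\E H(X_1)^2\le(2C+2)F(0)$, contradicting \eqref{eq:ratio}. For $n=1$ every estimator has the form in (i), which gives the last assertion of the theorem.

(ii) Since $\bar K(0)=1/2$ and $\bar K(-\infty)=0$, there are an interval $A\subset(0,\infty)$ and an $x_0>0$ such that $\bar K(-x/h)\ge1/3$ on $A$ and $|\bar K(-x/h)|\le1/(6n)$ for $x>x_0$. Hence
\[
\E\delta^2\ge(6n)^{-2}P(X_1\in A)\,P(X_1>x_0)^{n-1}.
\]
Also $P(X_1>x_0)\to1$ as $\lambda\to\infty$, because $\cosh(\lambda\sqrt{2x_0})/\cosh(\lambda\sqrt{x_0})\to\infty$. A bounded MSE ratio would give $\E\delta^2=O(F(0))$, again contradicting \eqref{eq:ratio}. \qed

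\pf{Lemma \ref{lem:kernel}}

On the closed upper half-plane, with all arguments taken in $[0,\pi]$, define
\[
\Phi(z)=\exp\big\{-6m^{7/10}e^{-i\alpha}z^{3/10}+iz^{1/2}(z+m)^{1/2}\big\}.
\]
This function is continuous there and analytic in the interior, and $\re\Phi=k_m$ on $\R$. We have $\re(e^{-i\alpha}z^{3/10})\ge|z|^{3/10}\cos\alpha$ and $z^{1/2}(z+m)^{1/2}=z+O(1)$. Together with \eqref{eq:growth}, this gives
\[
|\Phi(z)f(a\pm z)|\le C\exp\big(-6m^{7/10}|z|^{3/10}\cos\alpha\big)
\]
for $f\in\cC(1)$. Cauchy's theorem on large half-discs yields $\int\Phi(x)f(a\pm x)\,dx=0$, and taking real parts proves (i).

Part (ii) follows from $2\cos\alpha=1.175\ldots>7/6$. For (iii), note that
\[
\sqrt{|x|(x+m)}\le m(|x|/m)^{1/2}\le m(|x|/m)^{3/10}=W_m(x)/6
\]
when $-m\le x\le0$. \qed

\pf{Lemma \ref{lem:key}}

The first two assertions follow from parts (i) and (ii) of Lemma \ref{lem:kernel}. For the third, first fix $m$ and write
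\[
\ell=v-u,\qquad \epsilon=\tfrac14e^{-7W_m(\ell)/6},\qquad
g(x)=\epsilon\,[k_m(u-x)-k_m(x-v)].
\]
Let $\rho(x)=v-x$ for $x\le t$ and $\rho(x)=x-u$ for $x>t$, so that $\rho\ge0$. Lemma \ref{lem:kernel}(i), applied to $k_m(u-\cdot)$, gives
\[
-\int_{-\infty}^tgf
=\epsilon\int_t^\infty k_m(u-x)f(x)\,dx+\epsilon\int_{-\infty}^tk_m(x-v)f(x)\,dx
=\epsilon\int k_m(-\rho)f .
\]
The gain \eqref{eq:gain} therefore equals $\int G_mf$, where
\[
G_m=2\epsilon\,k_m(-\rho)-g^2 .
\]

Both $|x-u|$ and $|x-v|$ differ from $\rho(x)$ by at most $\ell$, and $W_m$ is subadditive. By Lemma \ref{lem:kernel}(ii),
\[
g^2\le4\epsilon^2e^{7W_m(\ell)/6}e^{-7W_m(\rho)/6}=\epsilon\,e^{-7W_m(\rho)/6}.
\]
Parts (ii) and (iii) of Lemma \ref{lem:kernel} now give
\begin{equation}
\label{eq:G}
G_m\ge
\begin{cases}
\phantom{-}\tfrac14\,e^{-7[W_m(\ell)+W_m(\rho)]/6} & \text{where }\rho\le m,\\[3pt]
-\tfrac34\,e^{-W_m(\rho)} & \text{where }\rho>m .
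\end{cases}
\end{equation}

For $i=1,\ldots,4$ put $\sigma_i=\sigma(X_i)$, $\rho_i=\rho(X_i)$ and $m_i=2^{30}\prod_{j\ne i}\sigma_j^{1/3}$. Conditioning on $X_2,X_3,X_4$ and then using exchangeability, we get
\begin{equation}
\label{eq:sym}
-\E\big[2R_{u,v}I(X_1\le t)+R_{u,v}^2\big]=\E G_{m_1}(X_1)=\frac14\E\sum_{i=1}^4G_{m_i}(X_i).
\end{equation}
We show that the last sum is positive for every sample. It is symmetric, so we may label the points so that $\sigma_1$ is the smallest of the $\sigma_i$. Then, for every $i$,
\[
m_i\ge2^{30}\sigma_1,\qquad
\rho_i\le\sigma_i\le\rho_i+1+2\ell\le\rho_i+2\sigma_1 .
\]
Define
\[
\omega_i=W_{m_i}(\sigma_i)=6\cdot2^{21}(\sigma_1\sigma_2\sigma_3\sigma_4)^{7/30}\sigma_i^{1/15}.
\]
Since $\max\{\ell,\rho_1\}\le\sigma_1\le m_1$, the first line of \eqref{eq:G} gives $G_{m_1}(X_1)\ge\frac14e^{-7\omega_1/3}$.

Another term can be negative only if $\rho_i>m_i$. In that case $\sigma_i>2^{30}\sigma_1$, so $\omega_i>4\omega_1$. Also $\rho_i\ge\sigma_i/2$, so
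\[
W_{m_i}(\rho_i)\ge2^{-3/10}\omega_i\ge3\omega_1 .
\]
There are at most three such terms, and $\omega_1\ge6$. Hence
\[
\sum_{i=1}^4G_{m_i}(X_i)\ge\tfrac14e^{-7\omega_1/3}-\tfrac94e^{-3\omega_1}\ge\tfrac18e^{-7\omega_1/3}>0 .
\]
If $u$, $v$ and all four observations lie in $[-L,L]$, then $\omega_1\le6\cdot2^{21}(1+4L)$. Restricting the expectation in \eqref{eq:sym} to this event completes the proof. \qed

\pf{Theorem \ref{thm:four}}

By Lemma \ref{lem:key}, $R_{t,t}$ has conditional mean zero given $X_2,\ldots,X_n$. The estimator is therefore unbiased, and $R_{t,t}$ is uncorrelated with $I(X_j\le t)$ for $j\ne1$. The variance is
\[
\var\hat F(t)+n^{-2}\E\big[2R_{t,t}I(X_1\le t)+R_{t,t}^2\big].
\]
The second term is negative by Lemma \ref{lem:key} with any $L>|t|$, since $f>0$ almost everywhere. \qed

\pf{Theorem \ref{thm:support}}

Let $f_0$ be the density proportional to $\zeta^2$, with $\zeta$ as in \eqref{eq:zeta}. For real $s$ let $Z_s=\int(x-s)^2f_0(x)\,dx$. The density $(x-s)^2f_0(x)/Z_s$ belongs to $\cC(b)$ by the Paley--Wiener theorem. Write $\tilde P$ for the probability measure with CDF $\tilde F$. For $J=(s,s+\epsilon]$, unbiasedness at that density gives
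\[
\E_{f_0}\Big[\tilde P(J)\prod_{j=1}^n(X_j-s)^2\Big]
=Z_s^{n-1}\int_J(x-s)^2f_0(x)\,dx\le\epsilon^2Z_s^{n-1}\int_Jf_0 .
\]
Sum this over a partition of $(-L,L]$ into intervals of length $\epsilon$, and let $\epsilon\to0$. Since $Z_s$ is bounded on $[-L,L]$, Fatou's lemma gives
\[
\E_{f_0}\int_{(-L,L]}\prod_{j=1}^n(X_j-y)^2\,\tilde P(dy)=0 .
\]
Here $L$ is arbitrary and $f_0>0$ almost everywhere. Thus $\tilde P$ is carried by the observations for Lebesgue-almost every sample. \qed

\pf{Theorem \ref{thm:six}}

The mass transferred is at most $1/(2n)$ in absolute value, so the estimator is a CDF. As in the proof of Theorem \ref{thm:four}, it is unbiased, and the variance formula holds with
\[
\Gamma(t)=-\E\big[2R(t)I(X_1\le t)+R(t)^2\big].
\]
Condition on $X_5$ and $X_6$. By Lemma \ref{lem:key}, the conditional contribution to $\Gamma(t)$ is always nonnegative, and it is at least $c_LP(|X_1|\le L)^4$ on the event $\{-L<X_5\le t<X_6\le L\}$. This event has probability at least $\eta_t^2$, and $P(|X_1|\le L)\ge\eta_t$. This proves \eqref{eq:slack}. Taking $L>|t|$ gives $\Gamma(t)>0$. \qed

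\pf{Theorem \ref{thm:bound}}

By rescaling we take $b=1$. For $p=1,2$, let $H^p$ be the space of functions $\xi\in L^p(\R)$ whose transform $\int\xi(x)e^{-isx}dx$ vanishes for $s<0$. We use the following standard facts \cite{dym,koosis}.
\begin{itemize}
\item A product of two $H^2$ functions is in $H^1$, and a nonzero $H^2$ function is nonzero almost everywhere.
\item A nonzero $H^1$ function can be written as $U\psi^2$, with $U$ inner and $\psi\in H^2$ outer.
\item If $\psi\in H^2$ is outer, the functions $e^{isx}\psi$, $s\ge0$, span a dense subspace of $H^2$.
\end{itemize}
Let $\mathcal K$ be the space of $L^2$ functions whose transform vanishes outside $[0,1]$. Then
\[
L^2(\R)=\overline{H^2}\oplus\mathcal K\oplus e^{ix}H^2,
\]
where the bar denotes complex conjugation. Since $e^{ix}f\in H^1$, we can write $e^{ix}f=U\psi^2$ as above. Then $f=|\psi|^2$ and $e^{ix}\bar\psi=U\psi\in H^2$, so $\psi\in\mathcal K$. This is the classical Fej\'er--Riesz--Akhiezer factorization.

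(i) For $\xi\in\mathcal K$ and small real $\epsilon$, the density $f_\epsilon=|\psi+\epsilon\xi|^2/\|\psi+\epsilon\xi\|_2^2$ belongs to $\cC(1)$. The quotient $(|\psi+\epsilon\xi|-|\psi|)/\epsilon$ is dominated by $|\xi|$ and converges almost everywhere to $|\psi|\re(\xi/\psi)$. The path is therefore differentiable in quadratic mean, and its score is $2\re(\xi/\psi)$ centered at its mean. These scores form a real linear space. The score of any differentiable path in $\cC(1)$ is orthogonal to $\mathcal H$, as one sees by differentiating the moment conditions.

Suppose that a real $g\in L^2(f\,dx)$ has mean zero and is orthogonal to $\mathcal H$ and to all the scores just constructed. Using both $\xi$ and $i\xi$, we find that $g\psi$ is orthogonal to $\mathcal K$ in $L^2(\R)$. It is also orthogonal to $e^{isx}\psi$ for every $s\ge1$, and hence to $e^{ix}H^2$. Thus $g\bar\psi\in H^2$, and $gf=(g\bar\psi)\psi\in H^1$. The transform of a real function in $H^1$ vanishes on both half-lines, so $g=0$.

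The closed tangent space therefore consists of the mean-zero functions orthogonal to $\mathcal H$. The projection of $I(\cdot\le t)$ onto this space is $\iota_t$, which proves (i). Note that $\|\iota_t\|^2=F(t)[1-F(t)]-\Delta(t)$.

(ii) Differentiating the identity $\E_{f_\epsilon}\delta=\int_{-\infty}^tf_\epsilon$ along a path with score $S$ gives
\[
\E\Big[\delta\sum_jS(X_j)\Big]=\E[\iota_t(X_1)S(X_1)].
\]
By continuity this holds on the closed tangent space. Taking $S=\iota_t$ shows that the covariance of $\delta$ with $n^{-1}\sum_j\iota_t(X_j)$ equals $\|\iota_t\|^2/n$, which is also the variance of that average. Expanding the square gives (ii).

(iii) The complexification of $\mathcal H$ is the sum of the closed span $\mathcal H_+$ of $\{e^{isx}:s\ge1\}$ and its complex conjugate. The two are orthogonal because $\phi(s+s')=0$ for $s,s'\ge1$. Multiplication by $\psi$ is an isometry from $L^2(f\,dx)$ onto $L^2(\R)$ that maps $\mathcal H_+$ onto $e^{ix}H^2$. So $\Delta(t)$ is twice the squared norm of the projection of $\psi I(\cdot\le t)$ onto $e^{ix}H^2$, and Plancherel's theorem gives the formula. Finally, $\psi I(\cdot\le t)$ is nonzero and supported on a half-line, so its transform is nonzero almost everywhere. \qed

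\pf{Theorem \ref{thm:main}}

Take $b=1$. We build an estimator for each fixed integer $L\ge1$ and then let $L$ grow with $n$. Below, $C_L$ denotes a constant depending only on $L$, and ``large $n$'' refers to a threshold depending only on $L$. Neither depends on $f$ or $t$.

\medskip\noindent\emph{Construction.}
Enumerate the functions $\cos sx$ and $\sin sx$ with rational $s\ge1$. Their span is dense in $\mathcal H$. Let $\be(x)$ be the vector of the first $L$ of them, so that $|\be|\le\sqrt L$ and $\E\be(X_1)=0$. Put
\[
\Sigma=\E[\be(X_1)\be(X_1)^\top],\qquad
a_t=\E[\be(X_1)I(X_1\le t)],\qquad
Q_t(\beta)=2\beta^\top a_t-\beta^\top\Sigma\beta .
\]
The vector $\beta_t=(\Sigma+L^{-1}\mathrm{Id})^{-1}a_t$ maximizes $Q_t(\beta)-|\beta|^2/L$. We always have $Q_t\le\Delta(t)$, and fixed finite combinations of the sines and cosines come arbitrarily close to this bound. Comparing $\beta_t$ with zero and with such combinations gives
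\begin{equation}
\label{eq:ridge}
Q_t(\beta_t)\ge0,\qquad Q_t(\beta_t)\to\Delta(t)\quad\text{as }L\to\infty .
\end{equation}

Let $N=\lfloor n^{3/4}\rfloor$ and $n'=n-7N$, with $n$ large. Split the sample into three parts.

The first part consists of $N$ blocks of six observations. These give independent copies $R^{(1)},\ldots,R^{(N)}$ of the transfer \eqref{eq:transfer}.

The second part consists of $N$ observations, with empirical measure $P_N$. Let $\hat\Sigma$, $\hat a_t$ and $\hat\beta_t$ be the analogues of $\Sigma$, $a_t$ and $\beta_t$ under $P_N$, and set
\[
\hat\eta_t=\min\{P_N(-L,t],\,P_N(t,L]\},\qquad
\chi_t=\min\{1,(L\hat\eta_t-1)^+\}.
\]

The third part is $Y_1,\ldots,Y_{n'}$. Let $S_j=\sum_{i\le j}\be(Y_i)$. Let $\tau$ be the first $j$ with $|S_j|\ge n^{2/3}$, or $n'$ if there is none. Define
\begin{equation}
\label{eq:est}
\tilde F_{n,L}(t)=\hat F(t)+\frac1n\sum_{i=1}^NR^{(i)}(t)-\frac1n\,\chi_t\hat\beta_t^\top S_\tau .
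\end{equation}

\medskip\noindent\emph{The weights.}
The function $t\mapsto\chi_t\hat\beta_t$ is a right-continuous step function that vanishes outside $[-L,L]$ and jumps only at observations in the second part. We have $|\hat\beta_t|\le L^{3/2}$. Each such observation contributes a jump of at most $L^{3/2}/N$ to $\hat\beta_t$ and at most $L/N$ to $\chi_t$. Since $|S_\tau|\le n^{2/3}+\sqrt L$, the last term of \eqref{eq:est} changes the weight of each such observation by at most
\[
\frac1n\cdot\frac{2L^{5/2}\,(n^{2/3}+\sqrt L)}{N}.
\]
This is at most $1/n$ for large $n$. The middle term changes weights only in the first part, each by at most $1/(2n)$. Neither term changes the total mass. So $\tilde F_{n,L}$ has the required form for large $n$.

\medskip\noindent\emph{Mean and variance.}
The contribution of the third part to $n[\tilde F_{n,L}(t)-F(t)]$ is
\[
\sum_{j=1}^{n'}\Big\{I(Y_j\le t)-F(t)-I(\tau\ge j)\,\chi_t\hat\beta_t^\top\be(Y_j)\Big\}.
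\]
Given the first two parts and $Y_1,\ldots,Y_{j-1}$, the $j$th summand has mean zero and variance $F(t)[1-F(t)]-I(\tau\ge j)\,Q_t(\chi_t\hat\beta_t)$. Also $\tau$ is independent of the first two parts. Applying Theorem \ref{thm:six} to each block, we conclude that $\tilde F_{n,L}(t)$ is unbiased and that
\begin{equation}
\label{eq:var}
n^2\big[\var\hat F(t)-\var\tilde F_{n,L}(t)\big]=N\Gamma(t)+\E\tau\cdot\E Q_t(\chi_t\hat\beta_t).
\end{equation}

\medskip\noindent\emph{Domination.}
The function $Q_t$ is concave, $Q_t(0)=0$ and $0\le\chi_t\le1$. Therefore
\begin{equation}
\label{eq:concave}
Q_t(\chi_t\hat\beta_t)\ge\chi_tQ_t(\hat\beta_t)\ge\chi_tQ_t(\beta_t)-I(\chi_t>0)\,\big|Q_t(\hat\beta_t)-Q_t(\beta_t)\big| .
\end{equation}
We have
\[
\hat\beta_t-\beta_t=(\hat\Sigma+L^{-1}\mathrm{Id})^{-1}\big[(\hat a_t-a_t)-(\hat\Sigma-\Sigma)\beta_t\big].
\]
The inverse has norm at most $L$, and the entries of $\hat a_t$ and $\hat\Sigma$ are means of $N$ iid variables bounded by one. Moreover, $Q_t$ is $C_L$-Lipschitz on the ball of radius $L^{3/2}$, which contains $\beta_t$ and $\hat\beta_t$. It follows that
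\[
\E\big|Q_t(\hat\beta_t)-Q_t(\beta_t)\big|^2\le C_L/N .
\]
Next let $B$ be binomial$(N,\eta_t)$, with $\eta_t$ as in \eqref{eq:slack}. For $N\ge22L$, Markov's inequality applied to $B(B-1)\cdots(B-11)$ gives
\[
P(\chi_t>0)\le P(B>N/L)\le\frac{(N\eta_t)^{12}}{(N/(2L))^{12}}=(2L\eta_t)^{12}.
\]
Taking expectations in \eqref{eq:concave} and using the Cauchy--Schwarz inequality, we obtain
\[
\E Q_t(\chi_t\hat\beta_t)\ge\E\chi_t\cdot Q_t(\beta_t)-C_LN^{-1/2}\eta_t^6 .
\]
Since $nN^{-3/2}\to0$, we have $nC_LN^{-1/2}\le Nc_L/2$ for large $n$. Combining this with \eqref{eq:slack}, \eqref{eq:ridge} and \eqref{eq:var} gives
\begin{equation}
\label{eq:final}
n^2\big[\var\hat F(t)-\var\tilde F_{n,L}(t)\big]\ge\tfrac12N\Gamma(t)+\E\tau\cdot\E\chi_t\cdot Q_t(\beta_t)>0
\end{equation}
for all $f\in\cC(1)$ and all $t\in\R$.

\medskip\noindent\emph{Choice of $L$.}
Choose a strictly increasing sequence $n_L\ge\max\{6,L^6\}$ such that all of the above holds for $n\ge n_L$. For $6\le n<n_1$, let $\tilde F_n$ be the estimator of Theorem \ref{thm:six}. For $n_L\le n<n_{L+1}$, let $\tilde F_n=\tilde F_{n,L}$. Parts (i) and (ii) then hold.

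For (iii), fix $f$ and $t$ and let $n\to\infty$, so that $L\to\infty$. Doob's maximal inequality gives
\[
P(\tau<n')\le\frac{nL}{n^{4/3}}\le n^{-1/6},
\]
so $\E\tau/n\to1$. For a fixed $L_0>|t|$, the quantity $\hat\eta_t$ is eventually at least $\min\{P_N(-L_0,t],P_N(t,L_0]\}$, which converges in probability to a positive number. Hence $\E\chi_t\to1$. Now \eqref{eq:ridge} and \eqref{eq:final} give
\[
\limsup_{n\to\infty}\ n\var\tilde F_n(t)\le F(t)[1-F(t)]-\Delta(t).
\]
Theorem \ref{thm:bound}(ii) supplies the reverse inequality. It also shows that
\[
n\E\Big[\tilde F_n(t)-F(t)-\frac1n\sum_{j=1}^n\iota_t(X_j)\Big]^2\to0,
\]
which is the asserted asymptotic linearity. \qed

\end{document}
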